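# Non-Convex Leader–Follower Problems with a Uniformly Concave Follower: A Sharp Smoothness Threshold for Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex uniformly concave saddle point problems can be solved to stationarity with polynomially many oracle calls, whatever the degree of uniform concavity. We study the general-sum (bilevel) version, in which the minimizing player has an objective of its own. The follower's payoff is uniformly concave of degree $q>2$. The unknown functions have $\nu$-Hölder derivatives of order $p\geqslant2$ and satisfy standard Lipschitz bounds. The goal is a point close to an $\varepsilon$-stationary point of the leader's reduced objective. We prove that the dimension-free oracle complexity is polynomial in $1/\varepsilon$ if and only if $p+\nu-1>(q-1)^2$. In that case it is
$$\Theta\Big(\varepsilon^{-\frac{p+\nu-1}{p+\nu-1-(q-1)^2}}\Big).$$
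At the threshold it is at least exponential in a power of $1/\varepsilon$. Below the threshold there is no dimension-free bound, even at constant accuracy. The lower bounds hold for unconstrained problems, randomized algorithms and oracles of every order. For a weaker criterion, measured along the graph of the best response, the threshold is $p+\nu>q$, and we find the optimal exponent as well. The upper bounds assume that the best response at the starting point is given. They count oracle calls only, since each step globally minimizes an explicit non-convex model.

**Keywords:** bilevel optimization, saddle point problem, uniformly convex function, higher-order method, lower complexity bound.

## 1. Introduction

In adversarial training, robust optimization, hyperparameter tuning and Stackelberg games, a leader chooses $x$ and a follower replies with the maximizer $y^*(x)$ of a concave payoff. If the leader minimizes that same payoff, we have a saddle point problem. Otherwise we have a bilevel problem with the reduced objective $\varphi(x)=f(x,y^*(x))$. In both cases it is important to know how much curvature the follower's payoff must have.

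For saddle point problems, weak curvature only slows the methods down. Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk [1] considered payoffs that are uniformly concave of degree $q$ and have $(p,\nu)$-Hölder derivatives. They showed that $y^*$ is Hölder continuous and solved the inner problem by the tensor method of [11]. When the gradient in $x$ is Lipschitz, their approach takes $\mathcal O(\varepsilon^{-q})$ outer steps to make the norm of the gradient mapping at most $\varepsilon$. Even plain concavity on a bounded domain gives the optimal deterministic rate $\varepsilon^{-3}$ for the Moreau envelope [10].

For bilevel problems, a strongly concave follower gives a smooth $\varphi$, and $\mathcal O(\varepsilon^{-2})$ outer steps suffice [8]. Lower bounds in terms of the condition number are given in [5]. In contrast, Chen, Xu and Zhang [6] showed that strict concavity gives no dimension-free guarantee for zero-respecting first-order methods. The curvature of their instances tends to zero as the budget grows, so uniform concavity is not covered. Wu, Gong, Hao and Liu [13] proposed uniform concavity as a tractable intermediate class and proved a stochastic bound $\widetilde{\mathcal O}(\varepsilon^{-5q+6})$. They also assume that the data are differentiable with respect to the coordinatewise power $y^{q-1}$, with a non-degenerate Jacobian. This excludes, for example, leader objectives that depend linearly on $y$.

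To our knowledge, the complexity under uniform concavity and ordinary Hölder smoothness has not been determined. We determine it for $q>2$, $p\geqslant2$ and $\nu\in(0,1]$, under Assumptions 1–3 below. Write $s=p+\nu$. Criterion I asks for a point near one where the slope of $\varphi$ is at most $\varepsilon$. Criterion II measures that slope along the graph of $y^*$. The dimension-free numbers of oracle calls are as follows.

| Criterion | Threshold | Above it | At it | Below it |
|---|---|---|---|---|
| I | $s=1+(q-1)^2$ | $\Theta\big(\varepsilon^{-\frac{s-1}{s-1-(q-1)^2}}\big)$ | $\geqslant\exp(\varepsilon^{-c})$ | unbounded |
| II | $s=q$ | $\Theta\big(\varepsilon^{-\frac{s-1}{s-q}}\big)$ | $\geqslant\exp(\varepsilon^{-c})$ | $\geqslant\exp(\varepsilon^{-c})$ |

With Lipschitz Hessians, Criterion I therefore has polynomial complexity exactly when $q<1+\sqrt2$. For $q=4$, a Lipschitz ninth derivative is not enough, while a Lipschitz tenth derivative gives $\Theta(\varepsilon^{-10})$. In the case $q=p+\nu$ of the main theorem of [1], the bilevel problem has no dimension-free bound for Criterion I.

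The square $(q-1)^2$ appears because the same root is taken twice. A leader's step of length $r$ moves the follower by up to $\rho=r^{1/(q-1)}$. At that distance the Taylor model of the follower's gradient has error $\rho^{s-1}$. This leaves the response uncertain by $\rho^{(s-1)/(q-1)}$, and the model is useful when the uncertainty is $o(r)$. Our main task is to show that both losses can occur at every step of every algorithm. Uniform concavity permits them only within small regions, so we build a binary counter whose fast digits stay in small balls and are reused.

Several ingredients are borrowed. Chains of hidden random directions are used as in [3]. Magnification by an ill-conditioned follower also underlies [5]. The counter is in the spirit of Whitney's multiscale example [12], and recursive constructions appear in fixed-dimensional lower bounds [14]. The algorithm combines Ekeland's principle [7] with global minimization of Taylor models over small balls, as in [4]. Near-stationarity is the notion that Kornowski and Shamir [9] proved intractable for general Lipschitz functions.

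Section 2 states the problem. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

### Problem Formulation and Assumptions

We consider
$$\min_{x\in\mathcal X}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\max_{y\in\mathbb R^{n_y}}\{F(x,y)-h(y)\},\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{n_x}$ is closed and convex. We write $z=(x,y)$, and $\|\cdot\|$ denotes Euclidean norms and the induced operator norms. Fix $q>2$, an integer $p\geqslant2$, $\nu\in(0,1]$ and $\sigma,L,\Delta>0$. These are the *class parameters*.

**Assumption 1.** The function $F(x,\cdot)$ is concave for every $x$. The function $h$ is differentiable and uniformly convex of degree $q$:
$$h(y')\geqslant h(y)+\langle\nabla h(y),y'-y\rangle+\frac\sigma q\|y'-y\|^q\qquad\forall y,y'.$$

**Assumption 2.** The derivatives $\nabla^pF$ and $\nabla^pf$ are $\nu$-Hölder in $z$ with constant $L$. Moreover, $\|\nabla^2_{xy}F\|\leqslant L$ and $\|\nabla_yf\|\leqslant L$.

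**Assumption 3.** A point $x_0\in\mathcal X$ and its response $y_0=y^*(x_0)$ are given, and $\varphi(x_0)-\inf_{\mathcal X}\varphi\leqslant\Delta$.

An algorithm knows $\mathcal X$, the composite term $h$ and the class parameters. One oracle call returns the derivatives of $F$ and $f$ of orders $0,\dots,p$ at a chosen point. Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on the class parameters.

The function $\varphi$ need not be differentiable or even Lipschitz, so we measure stationarity by its slope. Put $s=p+\nu$ and $\gamma=\frac{s-1}{q-1}$. Each criterion has a seminorm and an exponent:
$$\text{I:}\quad |z|=\|x\|,\quad m=\frac{\gamma}{q-1};\qquad\qquad\text{II:}\quad |z|=\max\{\|x\|,\|y\|\},\quad m=\gamma .$$
In both cases $d(x,x')=|(x,y^*(x))-(x',y^*(x'))|$ is a metric on $\mathcal X$.

**Definition 1.** A point $\hat x$ is *$(\varepsilon,\eta)$-stationary* if there is $\bar x\in\mathcal X$ with $d(\hat x,\bar x)\leqslant\eta$ and
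$$\limsup_{\mathcal X\ni x\to\bar x}\frac{\varphi(\bar x)-\varphi(x)}{d(x,\bar x)}\leqslant\varepsilon .$$

For Criterion I, with $\mathcal X=\mathbb R^{n_x}$ and differentiable $\varphi$, the last inequality says that $\|\nabla\varphi(\bar x)\|\leqslant\varepsilon$. Criterion II treats (1) as the minimization of $f$ over the graph of $y^*$.

### Necessary Auxiliary Statements

The second inequality below is the Hölder property of [1, Lemma 1].

**Lemma 1.** *Let $A=(qL/(2\sigma))^{1/(q-1)}$. For all $x,x',y$,*
$$\|y-y^*(x)\|^{q-1}\leqslant\frac q{2\sigma}\|\nabla h(y)-\nabla_yF(x,y)\|,\qquad \|y^*(x')-y^*(x)\|\leqslant A\|x'-x\|^{\frac1{q-1}}.$$

**Proof.** The function $h-F(x,\cdot)$ is uniformly convex, so it has a unique minimizer $y^*(x)$. Adding its uniform convexity inequalities at $y$ and $y^*(x)$ gives
$$\langle\nabla h(y)-\nabla_yF(x,y),\,y-y^*(x)\rangle\geqslant\tfrac{2\sigma}q\|y-y^*(x)\|^q .$$
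This proves the first claim. For the second, take $y=y^*(x')$ and use $\nabla h(y)=\nabla_yF(x',y)$ and $\|\nabla^2_{xy}F\|\leqslant L$. ∎

## 3. The Proposed Algorithm and Its Complexity

In this section $m>1$.

### A Local Model of the Best Response

Let $\rho(r)=Ar^{1/(q-1)}$ for Criterion I and $\rho(r)=r$ for Criterion II. In both cases $d(x,x')\leqslant r$ implies $\|y^*(x)-y^*(x')\|\leqslant\rho(r)$, and $\rho(r)^\gamma$ is a constant multiple of $r^m$.

Let $F_z$ and $f_z$ be the Taylor polynomials of degree $p$ at $z=(x,y)$. Denote by $Z(z,r)$ the compact set of all $z'=(x',y')$ such that
$$x'\in\mathcal X,\quad\|x'-x\|\leqslant r,\quad\|y'-y\|\leqslant2\rho(r),\quad\|\nabla h(y')-\nabla_yF_z(z')\|\leqslant L(3\rho(r))^{s-1}.$$
One oracle call determines this set.

**Lemma 2.** *There are $E,\bar r>0$, depending only on the class parameters, with the following property. Let $r\leqslant\bar r$, $x\in\mathcal X$ and $\|y-y^*(x)\|\leqslant Er^m$. Then $Z(z,r)$ contains $(x',y^*(x'))$ for every $x'\in\mathcal X$ with $d(x',x)\leqslant r$. Moreover, every $z'\in Z(z,r)$ satisfies*
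$$\|y'-y^*(x')\|\leqslant E(r/8)^m,\qquad|f_z(z')-\varphi(x')|\leqslant Er^m,$$
$$\big||z'-z|-d(x',x)\big|\leqslant2Er^m,\qquad d(x',x)\leqslant3r .$$

**Proof.** Write $\rho=\rho(r)$, and take $\bar r$ so small that $r\leqslant\rho\leqslant1$. On the ball $\|z'-z\|\leqslant3\rho$, which contains $Z(z,r)$, Taylor's formula gives
$$\|\nabla F-\nabla F_z\|\leqslant L(3\rho)^{s-1},\qquad |f-f_z|\leqslant L(3\rho)^s.$$
For $z'\in Z(z,r)$ we therefore have $\|\nabla h(y')-\nabla_yF(z')\|\leqslant2L(3\rho)^{s-1}$. Lemma 1 gives $\|y'-y^*(x')\|=\mathcal O(\rho^\gamma)=\mathcal O(r^m)$. Since $\|\nabla_yf\|\leqslant L$ and $s\geqslant\gamma$, also $|f_z(z')-\varphi(x')|=\mathcal O(r^m)$.

Choose $E$ so that the first two inequalities hold. Then decrease $\bar r$ so that $2Er^m\leqslant r$. The third inequality follows from the triangle inequality, and the fourth from $|z'-z|\leqslant2r$.

Finally, let $d(x',x)\leqslant r$. Then $\|y^*(x')-y\|\leqslant\rho+Er^m\leqslant2\rho$, and the last constraint of $Z(z,r)$ holds by Taylor's formula. ∎

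### The Proposed Approach

The method minimizes the model plus a multiple of the step length. After a short step, it shrinks the radius and slightly increases that multiple.

> **Algorithm 1.**
>
> **Input:** $z_0=(x_0,y_0)$ and accuracies $\varepsilon,\eta$. Set $G=10^3E/(1-8^{1-m})$ and $r_0=(\varepsilon/(2G))^{1/(m-1)}$.
>
> For $k=0,1,\dots$:
>
> 1. Call the oracle at $z_k$ and set $\lambda_k=\varepsilon-Gr_k^{m-1}$.
> 2. Choose $z_{k+1}\in\arg\min\{f_{z_k}(z)+\lambda_k|z-z_k|:\ z\in Z(z_k,r_k)\}$.
> 3. If $|z_{k+1}-z_k|>r_k/4$ (a *long* step), set $r_{k+1}=r_k$.
> 4. Otherwise (a *short* step), return $x_{k+1}$ if $r_k\leqslant\eta$, and set $r_{k+1}=r_k/8$ if not.

**Theorem 1.** *Let Assumptions 1–3 hold and let $m>1$. For all sufficiently small $\varepsilon$ and all $\eta\in(0,1)$, Algorithm 1 returns an $(\varepsilon,\eta)$-stationary point after*
$$\mathcal O\big(\varepsilon^{-\frac m{m-1}}+\log(1/\eta)\big)$$
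*oracle calls, in any dimension.*

**Proof.** Take $\varepsilon\leqslant1$ so small that $r_0\leqslant\bar r$. Put $\delta_k=Er_k^m$. Then $\varepsilon/2\leqslant\lambda_k<\varepsilon$ and $\delta_k\leqslant\varepsilon r_k/2000$.

By induction, Lemma 2 applies at every iteration, because its first inequality gives its hypothesis at the next one. On $Z(z_k,r_k)$, the objective of step 2 differs from $\varphi(x)+\lambda_kd(x,x_k)$ by at most $3\delta_k$. Hence
$$\varphi(x_{k+1})+\lambda_kd(x_{k+1},x_k)\leqslant\varphi(x)+\lambda_kd(x,x_k)+6\delta_k\qquad\text{if } d(x,x_k)\leqslant r_k.\tag{2}$$

In a long step, $d(x_{k+1},x_k)\geqslant r_k/5$. Taking $x=x_k$ in (2), we see that $\varphi$ decreases by at least $\varepsilon r_k/20$. So the first short step comes after at most $20\Delta/(\varepsilon r_0)$ long steps.

In a short step, $d(x_{k+1},x_k)\leqslant r_k/2$. Then (2) and the triangle inequality give
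$$\varphi(x_{k+1})\leqslant\varphi(x)+\lambda_kd(x,x_{k+1})+6\delta_k\qquad\text{if } d(x,x_{k+1})\leqslant r_k/2.\tag{3}$$

The next step is short too. Indeed, $d(x_{k+2},x_{k+1})\leqslant3r_k/8$, so (3) applies to $x=x_{k+2}$. Add it to (2), written for iteration $k+1$ and $x=x_{k+1}$:
$$(\lambda_{k+1}-\lambda_k)\,d(x_{k+2},x_{k+1})\leqslant12\delta_k .$$
Since $\lambda_{k+1}-\lambda_k=10^3Er_k^{m-1}$, this gives $d(x_{k+2},x_{k+1})\leqslant0.096\,r_{k+1}$. Thus $|z_{k+2}-z_{k+1}|\leqslant r_{k+1}/4$. All remaining steps are therefore short, and the stated count follows.

Let $k$ be the last iteration. Let $\bar x$ minimize the continuous function $\varphi+\varepsilon d(\cdot,x_{k+1})$ over the compact set $\{x\in\mathcal X: d(x,x_{k+1})\leqslant r_k/2\}$. Comparing $\bar x$ with $x_{k+1}$ and using (3), we get $(\varepsilon-\lambda_k)d(\bar x,x_{k+1})\leqslant6\delta_k$. Hence
$$d(\bar x,x_{k+1})\leqslant0.006\,r_k\leqslant\eta .$$
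The radius constraint is thus inactive at $\bar x$. So $\varphi(x)\geqslant\varphi(\bar x)-\varepsilon d(x,\bar x)$ for all $x\in\mathcal X$ near $\bar x$. ∎

**Remark 1.** The proof uses the initial response only through $\|y_0-y^*(x_0)\|\leqslant Er_0^m$. One approximate inner solve, for example by [11], supplies such a point.

**Remark 2.** Suppose $\mathcal X=\mathbb R^{n_x}$ and $\nabla\varphi$ happens to be $M$-Lipschitz, with $M\geqslant1$ arbitrarily large. Criterion I with $\eta=\varepsilon/M$ then gives $\|\nabla\varphi(\hat x)\|\leqslant2\varepsilon$. The constant $M$ enters the cost only through an additive logarithm.

## 4. Used Constructions and the Lower Bound

We first build a counter on a binary tree. We then turn it into a function without premature stationary points, and finally make the follower compute that function.

### The Scales

Fix an integer $J\geqslant1$. Put $\bar\gamma=\max\{\gamma,1\}$ and $K=8^q\sigma$. For $j=0,\dots,J$ let
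$$n_j=j_0+\min\{j,J-j\},\qquad U_j=2^{j-J},$$
$$V_j=n_jU_j,\qquad R_j=\Lambda n_j^{2q}U_j^{1/\bar\gamma},\qquad K_j=Kn_j^{q-2}.$$
The constant $\Lambda\geqslant1$ is chosen in Lemma 5. Define also
$$\text{I:}\quad\xi_j=\frac{n_jK_jR_j^{q-1}}L,\quad\bar m=\frac{\bar\gamma}{q-1};\qquad\qquad\text{II:}\quad\xi_j=R_j,\quad\bar m=\bar\gamma .$$
In both cases $\xi_j$ is a constant times a fixed power of $n_j$ times $U_j^{1/\bar m}$. In particular, $\xi_J$ does not depend on $J$.

The ratios $n_{j+1}/n_j$ tend uniformly to one as $j_0\to\infty$. We can therefore fix $j_0\geqslant3$ so that the successive ratios of each of the sequences $V_j$, $R_j$, $\xi_j$ lie in an interval $[\vartheta_1,\vartheta_2]$ with $\vartheta_1>1$. These choices depend only on $p,\nu,q$. Note that
$$\sum_jn_j^{-2}\leqslant1,\qquad V_j/R_j\leqslant\Lambda^{-1}n_j^{1-2q}.\tag{4}$$
Until $\Lambda$ is fixed, $C$ and $c$ denote positive constants depending only on $p,\nu,q$.

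### A Smooth Binary Counter

Fix smooth non-decreasing functions $\theta,\ell:\mathbb R\to[0,1]$ with bounded derivatives of every order, such that

- $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$;
- $\ell'>0$ on $(-\infty,5)$ and $\ell$ is constant on $[5,\infty)$.

Take the complete binary tree with leaves at level $0$ and root $o$ at level $J$. The children of $v$ are $v0$ (left) and $v1$ (right), and the root counts as a left node. Each node has a real variable $t_v$. Write $\theta_v=\theta(t_v)$ and $\psi_v=\theta(t_v-2)$, and set
$$b_j=U_jn_j^{-2},\qquad M_j=U_j\sum_{i<j}n_i^{-2}.$$
Thus $M_j=2(M_{j-1}+b_{j-1})$ and $M_j+b_j\leqslant U_j$.

For a leaf put $\pi_v=1$ and $\Phi_v=b_0\ell(t_v)$. For a node of level $j\geqslant1$ put
$$\pi_v=\theta_v+(1-\theta_v)\psi_{v0}\psi_{v1},\qquad \Phi_v=M_j\theta_v+b_j\pi_v\ell(t_v)+(1-\theta_v)(\Phi_{v0}+\psi_{v0}\Phi_{v1}).$$
Let $\Phi=\Phi_o$. Raising $t_v$ replaces the gain of the two subtrees by the constant $M_j$, after which their variables are no longer needed.

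Define weights by $\omega_o=1$, $\omega_{v0}=\omega_v(1-\theta_v)$ and $\omega_{v1}=\omega_{v0}\psi_{v0}$. Unrolling the recursion gives
$$\Phi=\sum_{j=0}^JU_j\Phi^{(j)},\qquad\Phi^{(j)}=\sum_{v\text{ of level }j}\omega_v\Big(\frac{M_j}{U_j}\theta_v+n_j^{-2}\pi_v\ell(t_v)\Big).$$

Given $t$, we define *live* nodes recursively. The root is live. If $v$ is live and $t_v\leqslant5/2$, then $v0$ is live. If in addition $t_{v0}>5/2$, then $v1$ is live too.

Finally, list the nodes as $v_1,\dots,v_T$ in post-order: left subtree, right subtree, parent. Here $T=2^{J+1}-1$ and $v_T=o$.

**Lemma 3.**

*(a) Each level has at most one live left node and one live right node. Near any point, $\Phi^{(j)}$ is a sum of at most six products, with coefficients in $[0,1]$. Each factor is $\theta_v$, $1-\theta_v$, $\psi_v$ or $\ell(t_v)$ for a live node $v$ of level at least $j-1$. Each product has at most three factors per level.*

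*(b) We have $0\leqslant\Phi\leqslant1$. For $v$ of level $j$,*
$$b_j\omega_v\pi_v\ell'(t_v)\leqslant\partial_v\Phi\leqslant CU_j .$$
*Also, $\partial_v\Phi=0$ if $t_v\geqslant5$ or $v$ is not live.*

*(c) If $t_o<4$, there is a set of live nodes, of distinct levels and with $t_v<4$, over which $\sum\omega_v\pi_v\geqslant1$.*

*(d) On the open set $\{t_{v_i}<1\ \text{for all}\ i\geqslant k\}$, no $\Phi^{(j)}$ depends on the variables $t_{v_i}$ with $i>k$.*

**Proof.** (a) By downward induction, each level has at most one live node with $t_v\leqslant5/2$, and all live nodes of the next level are its children.

If $v$ is not live, some factor of $\omega_v$ vanishes in a neighbourhood of the point. If $v$ is live and one of its children is not, the term $(1-\theta_v)\psi_{v0}\psi_{v1}$ vanishes in a neighbourhood. Expanding the remaining terms proves the claim.

(b) Induction gives $0\leqslant\Phi_v\leqslant M_j+b_j$, and hence $\Phi_{v0}+\psi_{v0}\Phi_{v1}\leqslant M_j$. The function $\pi_v$ is non-decreasing in each argument. It follows that $\partial_v\Phi_v\geqslant b_j\pi_v\ell'(t_v)$ and that every $\Phi_v$ is non-decreasing in every variable. Differentiating along the ancestors of $v$ and dropping non-negative terms gives $\partial_v\Phi\geqslant\omega_v\partial_v\Phi_v$.

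The upper bound follows from (a) and $\sum_{i\leqslant j+1}U_i\leqslant4U_j$. The last statement follows from (a) and the choice of $\theta$ and $\ell$.

(c) Start at the root. From $v$, move to $v0$ if $t_{v0}<4$. Otherwise move to $v1$ if $t_{v1}<4$. Stop if neither holds or if $v$ is a leaf. The last node has $\pi_v=1$.

A move to $v1$ occurs only when $\psi_{v0}=1$. So after every move the new weight is $\omega_v(1-\theta_v)\geqslant\omega_v-\omega_v\pi_v$. Telescoping gives $\sum\omega_v\pi_v\geqslant1$ along the path. Nodes that are not live have zero weight and can be discarded.

(d) On this set $\theta_{v_i}=\psi_{v_i}=0$ for $i\geqslant k$. So for $v=v_i$ with $i>k$, the variable $t_v$ can enter only through $\omega_v\pi_v\ell(t_v)$.

If $v$ is not a leaf, then $v_{i-1}=v1$, and so $\pi_v=0$. If $v$ is a leaf, then $v_{i-1}$ is the left sibling of the lowest right node among $v$ and its ancestors. In that case $\omega_v$ contains the factor $\psi_{v_{i-1}}=0$. ∎

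### The Leader's Reduced Objective

Let $x=(x^0,\dots,x^J)$, where each block $x^j\in\mathbb R^D\times\mathbb R^D$ has a left and a right half. Put
$$x^{\leqslant j}=(x^0,\dots,x^j),\qquad X_j=x^{\leqslant j}/\xi_j .$$
Vectors are padded with zeros where needed. To each node $v$ of level $j$ assign a unit vector $a_v$ in the left or right half of block $j$, according to the type of $v$.

Let $B=5\sqrt2\,(1-\vartheta_1^{-2})^{-1/2}$. Fix a smooth $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3B]$ and to $0$ on $[6B,\infty)$. For $v$ of level $j$ set
$$t_v=\kappa(\|X_j\|)\langle a_v,X_j\rangle.\tag{5}$$

Take smooth non-decreasing functions $\zeta$ and $\zeta_*$ that vanish on $[0,2B]$. We require that $\zeta'=\Gamma$ on $[3B,3B\vartheta_2]$, that $\zeta$ is constant on $[4B\vartheta_2,\infty)$, and that $\zeta_*'=\Gamma$ on $[3B,\infty)$. The constant $\Gamma$ is chosen in the next proof. Define
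$$\Psi(x)=\sum_{j<J}U_j\zeta(\|X_j\|)+\zeta_*(\|X_J\|),\qquad H(x)=\Psi(x)-\Phi(t),\qquad S=\sum_{j=0}^J\frac{\xi_j}{b_j}.$$
Clearly $H(0)-\inf H\leqslant1$.

**Lemma 4.** *For every choice of the vectors $a_v$, we have $\|\nabla H(x)\|\geqslant c/S$ unless both $\|X_J\|<3B$ and $\langle a_o,X_J\rangle\geqslant4$.*

**Proof.** Write $\lambda=\|\nabla H(x)\|$. A dot denotes the derivative along the velocity under consideration.

*Case 1: some $\|X_i\|\geqslant3B$.* Take the largest such $i$. If $i<J$, then $\|X_i\|\leqslant\vartheta_2\|X_{i+1}\|<3B\vartheta_2$.

Move with velocity $-x^{\leqslant i}$, whose norm is $\xi_i\|X_i\|$. The variables $t_v$ above level $i$ do not change, and the others satisfy $|\dot t_v|\leqslant C$. Lemma 3(a,b) gives $|\dot\Phi|\leqslant C_1U_i$, where $C_1$ does not depend on $\Gamma$.

No term of $\Psi$ increases, and the $i$-th term decreases at rate $U_i\Gamma\|X_i\|$. With $\Gamma=1+C_1$ we get $-\dot H\geqslant U_i\|X_i\|$. Hence $\lambda\geqslant U_i/\xi_i\geqslant1/S$.

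*Case 2: all $\|X_j\|<3B$, and $t_o<4$.* Now $t_v=\langle a_v,X_j\rangle$ near $x$. We have
$$\nabla\Psi=\sum_j\beta_j\frac{x^{\leqslant j}}{\|x^{\leqslant j}\|},$$
where $\beta_j\geqslant0$ and only indices with $\|x^{\leqslant j}\|\geqslant2B\xi_j$ contribute.

We first show that $\beta_i\leqslant3\lambda$ for every $i$. Let $\tilde x$ have blocks $\tilde x^j=5\xi_j\sum a_v$, summed over the live nodes of level $j$. By the choice of $B$, $\|\tilde x^{\leqslant j}\|\leqslant B\xi_j$.

Suppose $\beta_i>0$, and move with velocity $e=(\tilde x-x)^{\leqslant i}$. Then $\|e\|\leqslant\frac32\|x^{\leqslant i}\|$. Live nodes of level at most $i$ have $\dot t_v=5-t_v$, so $\dot\Phi\geqslant0$ by Lemma 3(b). If $\beta_j>0$ and $l=\min\{i,j\}$, then
$$\langle x^{\leqslant j},e\rangle=\langle x^{\leqslant l},\tilde x^{\leqslant l}-x^{\leqslant l}\rangle\leqslant-\tfrac12\|x^{\leqslant l}\|^2 .$$
Therefore $-\dot H\geqslant\frac12\beta_i\|x^{\leqslant i}\|$, which gives $\beta_i\leqslant3\lambda$.

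Next let $v$ be a live node of level $i$ with $t_v<4$. Write the half-block of $x$ that contains $a_v$ as $\xi_iu$. Move only this half-block, with velocity $e=\xi_i(5a_v-u)$. Then $\|e\|\leqslant C\xi_i$ and $\langle x,e\rangle\leqslant7\xi_i^2$.

Since $v$ is the only live node of this half-block, $\dot\Phi=(5-t_v)\partial_v\Phi\geqslant\partial_v\Phi$. Also,
$$\dot\Psi\leqslant\sum_{j\geqslant i}3\lambda\,\frac{7\xi_i^2}{2B\xi_j}\leqslant C\lambda\xi_i .$$
Hence $\partial_v\Phi\leqslant\dot\Psi-\dot H\leqslant C\lambda\xi_i$.

On $[-3B,4]$ we have $\ell'\geqslant c$. So Lemma 3(b) gives $\omega_v\pi_v\leqslant C\lambda\xi_i/b_i$. Summing over the nodes of Lemma 3(c) yields $1\leqslant C\lambda S$. ∎

### The Follower's Problem

Put $c_j=\zeta(\|X_j\|)-\Phi^{(j)}(t)$ for $j<J$ and $c_J=-\Phi^{(J)}(t)$. Through (5), we regard $c_j$ as a function of independent vector arguments $X_i$, $i\geqslant j-1$. Then $|c_j|\leqslant C_0$ for a constant $C_0$, and
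$$H=\sum_jU_jc_j+\zeta_*(\|X_J\|).$$

In any dimension let
$$g(u)=\tfrac1q(1+\|u\|^2)^{q/2},\qquad g_0(u)=g(u)-\tfrac14\|u\|^2.$$
The map $\nabla g(u)=(1+\|u\|^2)^{q/2-1}u$ is a bijection. Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ for $|t|\leqslant1$.

*Criterion I.* The follower's variable is $y=(u_j,w_j)_{j=0}^J$. Here $u_j$ has the dimension of $x^{\leqslant j}$, and $w_j$ is a scalar. The two groups of variables produce the two losses described in the introduction. Let $\hat c_j$ be $c_j$ evaluated at $X_i=\nabla g(u_i/R_i)$. Define
$$h(y)=\sum_jK_j\big[R_j^qg_0(u_j/R_j)+V_j^qg_0(w_j/V_j)\big],$$
$$Q(y)=\frac14\sum_jK_j\big(R_j^{q-2}\|u_j\|^2+V_j^{q-2}w_j^2\big),$$
$$P_j=K_jV_j^q\Big[g(\hat c_j)+g'(\hat c_j)\Big(\frac{R_j}{V_j}\chi(w_j/R_j)-\hat c_j\Big)\Big],$$
$$F=L\sum_j\frac{\langle x^{\leqslant j},u_j\rangle}{n_j}-Q+\sum_jP_j,\qquad f=\alpha\Big(\sum_j\frac{w_j}{n_j}+\zeta_*(\|x\|/\xi_J)\Big).$$

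*Criterion II.* Delete the variables $u_j$, the bilinear term, and the terms of $h$ and $Q$ that contain $u_j$. Let $\hat c_j$ be $c_j$ evaluated directly at $X_i=x^{\leqslant i}/R_i$.

**Lemma 5.** *There are $\Lambda,\alpha>0$, depending only on the class parameters, with the following property. For all $J$, $D$ and $a_v$, the functions $F,f,h$ are infinitely differentiable, Assumptions 1–3 hold with $\mathcal X=\mathbb R^{n_x}$ and $x_0=0$, and*
$$\varphi=\alpha H,\qquad d(x,x')=\|x-x'\|.$$

**Proof.** Infinite differentiability is clear from the formulas. We treat both criteria together, ignoring the deleted variables for Criterion II.

*Uniform convexity of $h$.* We have
$$\nabla^2g_0(u)\succeq\big((1+\|u\|^2)^{q/2-1}-\tfrac12\big)I\succeq\tfrac12\|u\|^{q-2}I .$$
For any $u$ and $e$, the set of $\tau\in[0,1]$ with $\|u+\tau e\|\geqslant\|e\|/4$ has measure at least $1/2$. The integral of $1-\tau$ over it is at least $1/8$. Taylor's formula therefore gives
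$$g_0(u+e)-g_0(u)-\langle\nabla g_0(u),e\rangle\geqslant4^{-q}\|e\|^q .$$
For an increment $e=(e_j,e_j')_j$ of $y$, the same remainder of $h$ is at least
$$4^{-q}K\sum_jn_j^{q-2}\big(\|e_j\|^q+|e'_j|^q\big)\geqslant4^{-q}2^{1-q/2}K\|e\|^q\geqslant\frac\sigma q\|e\|^q,$$
by Hölder's inequality and (4).

*Derivatives of $P_j$.* For Criterion I, consider $\zeta(\|X_i\|)$ and $t_v$, for $v$ of level $i$, as functions of $u=u_i/R_i$. They are built from $\langle a_v,u\rangle$ and fixed smooth functions of $\|u\|^2$, and they are constant outside a fixed ball. For Criterion II the same holds with $u=x^{\leqslant i}/R_i$. So their derivatives of order $l\leqslant p+1$ in $z$ have norm at most $CR_i^{-l}$, in any dimension.

All factors in Lemma 3(a) lie in $[0,1]$. The Leibniz rule and the geometric growth of $R_i$ thus give
$$\|\nabla^l\hat c_j\|\leqslant C\Big(\sum_{i\geqslant j-1}R_i^{-1}\Big)^l\leqslant CR_j^{-l}.$$
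Since $|\hat c_j|\leqslant C_0$ and $V_j\leqslant R_j$, we obtain
$$\|\nabla^lP_j\|\leqslant CK_jV_j^{q-1}R_j^{1-l},\qquad1\leqslant l\leqslant p+1.\tag{6}$$

*Smoothness of $F$.* The bilinear and quadratic terms have constant $p$-th derivatives, because $p\geqslant2$. Use (6) for $l=p$ and $l=p+1$, together with $\min\{1,\tau\}\leqslant\tau^\nu$. The $\nu$-Hölder constant of $\nabla^pP_j$ is then at most
$$CK_jV_j^{q-1}R_j^{1-s}=CK\Lambda^{1-s}\,n_j^{2q-3-2q(s-1)}\,U_j^{q-1-(s-1)/\bar\gamma}\leqslant CK\Lambda^{-1}n_j^{-2}.$$
Here we used $s\geqslant2$ and $\bar\gamma\geqslant\gamma$. For large $\Lambda$, the sum over $j$ is at most $L$.

For Criterion I, only the bilinear term contributes to $\nabla^2_{xy}F$, and its norm is at most $L$ by (4). For Criterion II, (4) and (6) give $\|\nabla^2_{xy}F\|\leqslant CK\Lambda^{-1}\sum_jn_j^{-3}$, which is at most $L$ for large $\Lambda$.

*Concavity of $F$ in $y$.* Among the follower's variables, $P_j$ involves only $w_j$ and the $u_i$ with $i\geqslant j-1$. On these variables $\nabla^2Q\succeq cKV_j^{q-2}I$. By (4) and (6),
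$$\|\nabla^2P_j\|\leqslant CK\Lambda^{-1}n_j^{-2}V_j^{q-2}.$$
Hence $\nabla^2_{yy}P_j\preceq C\Lambda^{-1}n_j^{-2}\nabla^2Q$. Summing over $j$ shows that $F(x,\cdot)$ is concave for large $\Lambda$.

*The best response.* On the open set where all $|w_j|<R_j$,
$$\begin{aligned}F-h={}&\sum_j\Big[\frac L{n_j}\langle x^{\leqslant j},u_j\rangle-K_jR_j^qg(u_j/R_j)\Big]\\&-\sum_jK_jV_j^q\Big[g(w_j/V_j)-g(\hat c_j)-g'(\hat c_j)(w_j/V_j-\hat c_j)\Big].\end{aligned}$$
The first sum, absent for Criterion II, is maximal when $\nabla g(u_j/R_j)=x^{\leqslant j}/\xi_j$. The brackets in the second sum are non-negative and vanish when $w_j=V_j\hat c_j$.

For $\Lambda>C_0$, the point determined by these equations lies in the open set. It is a local maximizer, and so it equals $y^*(x)$ by concavity. Thus $w_j^*(x)=V_jc_j$, evaluated at $X_i=x^{\leqslant i}/\xi_i$, and $\varphi=\alpha H$.

For Criterion II, the Lipschitz constant of $y^*$ is at most $C\sum_jV_j/R_j\leqslant C/\Lambda$, which is at most $1$ for large $\Lambda$. So $d$ is the Euclidean distance for both criteria. We now fix $\Lambda$ satisfying all the requirements above.

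*The leader.* We have $\|\nabla_yf\|\leqslant\alpha$ and $\varphi(0)-\inf\varphi\leqslant\alpha$. The derivatives of $\zeta_*(\|x\|/\xi_J)$ of orders $p$ and $p+1$ are bounded independently of $J$ and $D$. A sufficiently small constant $\alpha$ therefore gives the remaining assumptions. ∎

### The Resulting Lower Bound

We say that a randomized algorithm *succeeds* on a problem if it returns an $(\varepsilon,\eta)$-stationary point with probability at least $1/2$.

**Theorem 2.** *For any class parameters with $q>2$, $p\geqslant2$ and $\nu\in(0,1]$, there are $\varepsilon_0,\eta_0,c,C>0$ such that the following holds for $\varepsilon\leqslant\varepsilon_0$ and $\eta\leqslant\eta_0$. Consider unconstrained problems (1) with infinitely differentiable data satisfying Assumptions 1–3, and let the oracle return derivatives of all orders.*

*(i) If $m>1$, an algorithm that succeeds on all these problems needs a budget of at least $c\,\varepsilon^{-m/(m-1)}$ calls.*

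*(ii) If $m\leqslant1$, it needs a budget of at least $\exp(\varepsilon^{-c})$ calls.*

*(iii) For Criterion I with $m<1$ and every $J\geqslant1$, no algorithm with $2^J$ calls succeeds on all these problems with $n_x+n_y\leqslant CJ^3$.*

**Proof.** Use the problem of Lemma 5. Draw the vectors $a_v$ independently and uniformly from the unit spheres of their half-blocks. The functions $h$ and $f$ and the point $y^*(0)$ do not depend on these vectors. The function $F$ depends on them only through (5). There each $a_v$ is multiplied by a known continuous vector function of the query, of norm at most $6B$.

Consider an algorithm with at most $2^J\leqslant T-1$ calls, and fix its random seed. In an *ideal run*, we answer the $k$-th query using the function $F$ in which $a_{v_i}$ is replaced by $0$ for all $i>k$. In this run, the $k$-th query is independent of all $a_{v_i}$ with $i\geqslant k$. The output $\hat x$ is independent of $a_o$.

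For a uniform unit vector $a\in\mathbb R^D$, a fixed unit vector $e$ and $\tau\in(0,1)$, we have $\Pr(\langle a,e\rangle\geqslant\tau)\leqslant\exp(-D\tau^2/2)$ [2, Lemma 2.2]. So, with probability at least $1-T^2\exp(-D/(72B^2))$, the ideal run has both of the following properties:

- for every $k$, the $k$-th query has $t_{v_i}<1$ for all $i\geqslant k$, where $t$ is computed with the true vectors;
- $\langle a_o,\hat x\rangle\leqslant\|\hat x\|/(6B)$.

Choose $D=\mathcal O(J)$ so that this probability is at least $2/3$. Then $n_x=\mathcal O(J^2)$ and $n_y=\mathcal O(J^3)$.

On this event, Lemma 3(d) shows that the function used for each answer agrees with the true $F$ near the query. By induction, the real run coincides with the ideal run.

Put $\eta_0=\xi_J$, which does not depend on $J$. If $\|\bar x-\hat x\|\leqslant\xi_J$ and $\|\bar x\|<3B\xi_J$, then
$$\langle a_o,\bar x\rangle\leqslant\xi_J+\frac{(3B+1)\xi_J}{6B}<4\xi_J .$$
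By Lemmas 4 and 5, there is a constant $c_1>0$ such that $\|\nabla\varphi\|\geqslant c_1/S$ on the whole ball of radius $\eta_0$ around $\hat x$. Now average over the seed. Whenever $\varepsilon<c_1/S$, some fixed choice of the vectors makes the algorithm fail with probability at least $2/3$.

It remains to estimate $S$. For a fixed exponent $a>0$,
$$S\leqslant C\sum_{j=0}^Jn_j^a\,2^{(J-j)(1-1/\bar m)}\leqslant\begin{cases}C\,2^{J(1-1/\bar m)},&\bar m>1,\\ C\,J^{a+1},&\bar m=1,\\ C,&\bar m<1.\end{cases}$$
The first line uses $n_j\leqslant j_0+j$, and the last uses $n_j\leqslant j_0+J-j$.

If $m>1$, then $\bar m=m$, and we may take $2^J$ of order $\varepsilon^{-m/(m-1)}$. This proves (i). If $m\leqslant1$, then $\bar m\leqslant1$, and we may take $J$ of order $\varepsilon^{-1/(a+1)}$. This proves (ii). For Criterion I with $m<1$, we have $\bar m=\max\{m,1/(q-1)\}<1$, so every $J$ is allowed at a fixed accuracy. This proves (iii). ∎

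Substituting the two values of $m$ into Theorems 1 and 2 gives the table in the introduction. For $m>1$, the upper and lower bounds match for every $\eta\in[\exp(-1/\varepsilon),\eta_0]$.

**Remark 3.** The hard composite term $h$ depends on $J$, and the class does not bound its derivatives. For even $q\leqslant p$, however, it is a polynomial of degree $q$. The whole payoff $F-h$ then has a $\nu$-Hölder $p$-th derivative with constant $L$. So for such $q$, which includes the quartic example of the introduction, the lower bounds also hold when the Hölder condition is imposed on the whole payoff.

## 5. Conclusions

For $q>2$, $p\geqslant2$ and Assumptions 1–3, we found exactly when a uniformly concave follower allows near-stationary points to be computed with polynomially many oracle calls in every dimension. The condition is $p+\nu>1+(q-1)^2$ for the slope of the reduced objective, and $p+\nu>q$ for the slope along the graph of the best response. In both cases we obtained the optimal exponent of $\varepsilon$. The polynomial guarantee of [1] for every degree $q$ thus depends on the zero-sum structure.

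Three questions remain open. The first is whether Algorithm 1 has a computationally efficient counterpart for useful subclasses. The second is the optimal dependence on $\sigma$, $L$ and $\Delta$. The third is the threshold for weaker notions such as Goldstein stationarity, which our lower bounds do not cover.

## References

1. M. Alkousa, A. Gasnikov, P. Dvurechensky, A. Sadiev, L. Razouk. An approach for non-convex uniformly concave structured saddle point problem. arXiv:2202.06376, 2022.
2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
4. C. Cartis, N. Gould, Ph. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM Journal on Optimization* 30, 2020.
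5. L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.
6. L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. *COLT*, 2024.
7. I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 1974.
8. S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
9. G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
10. S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
11. C. Song, Y. Jiang, Y. Ma. Unified acceleration of high-order algorithms under general Hölder continuity. *SIAM Journal on Optimization* 31, 2021.
12. H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1, 1935.
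13. Y. Wu, X. Gong, J. Hao, M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.
14. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
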